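\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}

\title{One Layer Is Worth One Epoch:\\ Learning Curves of SGD with Deep ReLU Tangent Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On the sphere $\Sd$, the ReLU neural tangent kernels of all depths $L\ge3$ generate the same function space, and single-pass stochastic gradient descent (SGD) with any one of them misses the minimax rate on rough targets. We show that increasing the depth removes this failure with no change to the algorithm. For fixed $d\ge3$, a target of Sobolev smoothness $\beta>0$, $n$ noisy samples and $E$ epochs, the worst-case excess risk of SGD with the best stable step sizes has the exact order
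\[
\min\big\{1,\ n^{-\frac{2\beta}{2\beta+d}}+(nEL)^{-\frac{2\beta}{d+1}}+(L/n)^{\frac{2\beta}{d-1}}\big\}.
\]
Depth and epochs enter the optimization error only through their product, and a single pass at depth $n^{1/d}$ is minimax optimal for every $\beta>0$. No deterministic step size schedule, even one with huge or negative steps, lets the last iterate of a single pass make up for missing depth. With noiseless labels, and on adversarial sequences, the separation extends to all $\beta<(d-1)/2$: a fixed depth learns as if the dimension were $d+1$, and SGD is minimax optimal exactly when $L\asymp n^{1/d}$.
\end{abstract}

\section{Introduction}
The neural tangent kernel (NTK) describes the training of very wide networks \citep{jacot}, and it makes questions about online training accessible to kernel theory. \citet{source} ask whether single-pass SGD matches offline methods on the sphere at every sample size. Their answer is positive when $n\asymp d^\gamma$. When $d$ is fixed and $n\to\infty$, they obtain optimality for the ReLU NTK only under a source condition with $s\ge\frac1{d+1}$, and they point to momentum or several passes for the remaining targets.

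Their asymptotic theorems concern a network with $L$ layers, but $L$ does not appear in the rates. This agrees with the result that ``deep equals shallow'' in the kernel regime \citep{bb}: depth changes neither the reproducing kernel Hilbert space (RKHS) nor the exponent of eigenvalue decay. An offline method can absorb the remaining constants into its regularization parameter. SGD cannot, because stability caps its step size. We therefore study two questions.
(i) How does the learning curve of SGD depend on the depth?
(ii) Can depth give a single pass the accuracy of offline training?

For question (i), we determine the curve up to constants, jointly in the sample size, the depth and the number of epochs. For question (ii), the answer is yes: up to an explicit maximal depth, multiplying the depth by $E$ has the same effect as running $E$ epochs.

Our contributions are as follows.
\begin{itemize}
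\item We give matching upper and lower bounds for all $n$, $L$ and $E$ (Theorem~\ref{thm:main}). At a suitable depth, the last iterate of plain single-pass SGD is optimal for every $s>0$.
\item We prove a polynomial depth separation in the kernel regime that holds against every real step size schedule (Theorem~\ref{thm:any}).
\item We determine the curves for noiseless and adversarial labels (Theorems~\ref{thm:noiseless} and~\ref{thm:regret}). At depth $n^{1/d}$ the same recursion attains the minimax regret of online nonparametric regression for $\beta<(d-1)/2$.
\item We extend the separation to non-uniform inputs, with the intrinsic dimension in place of $d$ (Theorem~\ref{thm:general}).
\end{itemize}

\section{Related Work}
\textbf{SGD in Kernel Regression.}
For eigenvalues $\lambda_i\asymp i^{-\alpha}$, \citet{db} prove optimality of averaged SGD for $1-\frac1\alpha\le s\le2$. \citet{source} cover large $s$ by step decay, and \citet{li} remove logarithmic factors by power decay for hypercontractive features. Below $1-\frac1\alpha$ the known single-pass rate is $n^{-s}$. Faster rates have been obtained by reusing data \citep{lr,pv} or by momentum, under various noise models \citep{dfb,zlcf,yar}. Sieve SGD designs its update from a known basis \citep{zs}. Here the update is ordinary SGD and only the number of layers varies.

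\textbf{Depth in the NTK Regime.}
\citet{bb} and \citet{cx} identify the RKHS at each fixed depth. \citet{bb} also note that the constant in the eigenvalue asymptotics grows with the depth. As $L\to\infty$ the normalized kernel degenerates to a constant off the diagonal \citep{huang}. The contraction of angles behind this limit is studied by \citet{hayou} and \citet{tg}, and \citet{lt} read compositional kernels as generating functions. We use both ideas in Appendix~\ref{app:kernel}. \citet{zhou} transfer kernel rates to deep ReLU networks of polynomial width. These works do not give a rate for SGD that improves with the depth.

\textbf{Online Nonparametric Regression.}
\citet{rs} characterize the minimax regret for the square loss. Constructive methods use chaining \citep{gg} or a regularized least-squares fit in every round \citep{zad}. Our regret upper bound combines the classical analysis of gradient descent by \citet{clw} with the dependence of the RKHS norm on the depth.

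\section{Preliminaries}
\textbf{Notations.}
Throughout, $d\ge3$, $L\ge3$ and $n,E\ge1$ are integers. The sphere $\Sd\subset\mathbb R^{d+1}$ carries the uniform probability measure, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$, and $\Delta$ is the spherical Laplacian. The constants $c,C$ and those in $\lesssim,\gtrsim,\asymp$ depend only on $d$ and $\beta$, and on $m,A$ where these appear. They never depend on $n$, $L$ or $E$.

\subsection{Regression in RKHS}
Let $P_j$ project onto the spherical harmonics of degree $j$, a space of dimension $N_j\asymp(1+j)^{d-1}$. A dot-product kernel $K$ has integral operator $T=\sum_j\mu_jP_j$ and RKHS norm $\|f\|_\cH^2=\sum_j\|P_jf\|^2/\mu_j$. Write $K_\x=K(\x,\cdot)$. The addition formula gives
\begin{equation}\label{eq:add}
\|P_jK_\x\|^2=N_j\mu_j^2\qquad\text{for every }\x\in\Sd .
\end{equation}

\subsection{Deep ReLU Tangent Kernels on the Sphere}
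Let $\kappa_0(t)=1-\frac1\pi\arccos t$ and $\kappa_1(t)=t\kappa_0(t)+\frac1\pi\sqrt{1-t^2}$, so that $\kappa_1'=\kappa_0$. Put $t_1=t$ and $t_{\ell+1}=\kappa_1(t_\ell)$. The NTK of the $L$-layer ReLU network used by \citet{bb} and \citet{source} is
\begin{equation}\label{eq:ntk}
\Theta_L(t)=\sum_{\ell=1}^Lt_\ell\prod_{j=\ell}^{L-1}\kappa_0(t_j).
\end{equation}
We use $K(\x,\x')=\Theta_L(\x^\top\x')/L$, so that $K(\x,\x)=\sum_jN_j\mu_j=1$ at every depth. For real $k,\tau>0$ define
\[
\nu(k)=k^{-d}\min\Big\{\frac kL,\frac Lk\Big\},\qquad
k_L(\tau)=\min\big\{(\tau L)^{\frac1{d+1}},(\tau/L)^{\frac1{d-1}}\big\}.
\]
Then $\nu(k_L(\tau))=1/\tau$, $\nu(k)\le k^{-d}$, and
\begin{equation}\label{eq:scale}
(k/j)^{d-1}\le\nu(j)/\nu(k)\le(k/j)^{d+1}\qquad(0<j\le k).
\end{equation}
We need the eigenvalue decay in a form that is uniform in the depth.

\begin{proposition}[Eigenvalue Decay at Every Depth]\label{prop:spec}
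We have $\mu_0\asymp1$ and $\mu_k\asymp\nu(k)$ for all integers $k\ge1$.
\end{proposition}

\section{Setup}
\subsection{SGD for Kernel Regression}
Given samples $(\x_i,y_i)_{i\le n}$, SGD starts from $f_0=0$ and iterates
\begin{equation}\label{eq:sgd}
f_t=f_{t-1}+\eta_tr_tK_{\x_{i_t}},\qquad r_t=y_{i_t}-f_{t-1}(\x_{i_t}).
\end{equation}
A \emph{single pass} means $i_t=t$ for $t\le n$. The class $\cA(n,E)$ of \emph{$E$-epoch methods} consists of all runs with $nE$ steps in which
\begin{itemize}
\item the indices are independent of the data (for example cyclic, reshuffled, or drawn with replacement);
\item the step sizes are deterministic and lie in $[0,1]$;
\item the output $\hat f$ is a fixed convex combination of the iterates.
\end{itemize}
The step size $1$ fits the current sample exactly, so this range has the same meaning at every depth. The class contains both schemes of \citet{source}.

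\subsection{Assumptions}
\begin{assumption}[Data]\label{ass:data}
The inputs are i.i.d.\ uniform on $\Sd$, and $y_i=f^*(\x_i)+\sigma\epsilon_i$ with independent standard Gaussian $\epsilon_i$.
\end{assumption}
\begin{assumption}[Source Condition]\label{ass:source}
For some $\beta>0$, the target lies in $\cF_\beta=\{f:\sum_j(1+j)^{2\beta}\|P_jf\|^2\le1\}$.
\end{assumption}
The class $\cF_\beta$ does not depend on $L$. Up to equivalence of norms, it is the source condition of \citet{source} for any fixed depth, with $s=\frac{2\beta}{d+1}$. Their threshold $s=\frac1{d+1}$ is $\beta=\frac12$. Under these assumptions the learning curve is
\[
\cR_\sigma(n,L,E)=\inf_{\hat f\in\cA(n,E)}\ \sup_{f^*\in\cF_\beta}\E\|\hat f-f^*\|^2 .
\]
For adversarial or non-uniform inputs we use instead the unit ball $\cC_\beta$ of the H\"older space of order $\beta$ on $\mathbb R^{d+1}$. The regret of a single pass on a sequence in $\Sd\times[-1,1]$ is
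\[
\mathrm{Reg}_n=\sum_{t=1}^n(y_t-f_{t-1}(\x_t))^2-\inf_{f\in\cC_\beta}\sum_{t=1}^n(y_t-f(\x_t))^2 .
\]

\subsection{Minimax Lower Bound}
The following benchmarks are standard.
\begin{proposition}[Minimax Lower Bounds]\label{prop:minimax}
Every estimator has worst-case risk over $\cF_\beta$ at least $cn^{-\frac{2\beta}{2\beta+d}}$ if $\sigma=1$, and at least $cn^{-\frac{2\beta}d}$ if $\sigma=0$. Every online learner has worst-case regret at least $cn^{1-\frac\beta d}$.
\end{proposition}
The first bound is Proposition~2 of \citet{source}. For the others, give random signs to $2n$ disjoint smooth bumps of radius $cn^{-1/d}$ and height $a=cn^{-\beta/d}$. A sample of size $n$ misses half of the bumps. If $n$ of the centers are presented with their signs as labels, any learner loses at least $n$ in expectation, while the sum of the bumps loses $n(1-a)^2$.

\section{Main Result}
\subsection{Convergence Rates with Noisy Labels}
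\begin{theorem}[Learning Curve in Depth and Epochs]\label{thm:main}
Let $\beta>0$. For all $n$, $L$ and $E$,
\[
\cR_1(n,L,E)\asymp\min\Big\{1,\ n^{-\frac{2\beta}{2\beta+d}}+(nEL)^{-\frac{2\beta}{d+1}}+(L/n)^{\frac{2\beta}{d-1}}\Big\}.
\]
For $E=1$ this order is attained by the last iterate of a single pass with polynomially decaying step sizes.
\end{theorem}
The three terms are the statistical limit, the optimization error and the cost of excessive depth. Comparing them with Proposition~\ref{prop:minimax} gives the optimal region.
\begin{corollary}[Optimal Region]\label{cor:region}
SGD attains the minimax rate if and only if
\[
LE\gtrsim n^{\frac{1-2\beta}{2\beta+d}}\qquad\text{and}\qquad L\lesssim n^{\frac{1+2\beta}{2\beta+d}}.
\]
In particular, a single pass at depth $L\asymp n^{1/d}$ is optimal for every $\beta>0$. Moreover, $\cR_1(n,L,E)\asymp\cR_1(n,LE,1)$ whenever $LE\le n^{\frac{1+2\beta}{2\beta+d}}$.
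\end{corollary}
At fixed depth the first condition is the number of passes prescribed by \citet{pv}. The corollary shows that this number is necessary within $\cA(n,E)$, and that the same number of layers can replace it.

Occasional long steps accelerate deterministic gradient descent, so one may suspect that the separation comes from the constraint $\eta_t\le1$. The next theorem removes that constraint.
\begin{theorem}[No Schedule Replaces Depth]\label{thm:any}
Let $\beta>0$, $\sigma=1$ and $L\le n^{1/d}$. For every deterministic $(\eta_1,\dots,\eta_n)\in\mathbb R^n$, the last iterate of a single pass satisfies
\[
\sup_{f^*\in\cF_\beta}\E\|f_n-f^*\|^2\gtrsim n^{-\frac{2\beta}{2\beta+d}}+(nL)^{-\frac{2\beta}{d+1}}.
\]
\end{theorem}

\subsection{Convergence Rates with Noiseless and Adversarial Labels}
For $\beta\ge\frac12$, Gaussian noise hides the optimization error of a shallow network. In the next two settings that error remains visible for smoother functions.
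\begin{theorem}[Learning Curve without Noise]\label{thm:noiseless}
Let $0<\beta\le\frac{d-1}2$. Then
\[
\cR_0(n,L,1)\asymp\min\Big\{1,\ (nL)^{-\frac{2\beta}{d+1}}+(L/n)^{\frac{2\beta}{d-1}}\Big\},
\]
and a single pass with averaged iterates attains this order.
\end{theorem}
\begin{theorem}[Regret on Arbitrary Sequences]\label{thm:regret}
Let $0<\beta<\frac{d-1}2$. Then
\[
\inf_{\eta\in\mathbb R^n}\ \sup_{(\x_t,y_t)_{t\le n}}\frac{\mathrm{Reg}_n}n\asymp\min\Big\{1,\ (nL)^{-\frac{\beta}{d+1}}+(L/n)^{\frac{\beta}{d-1}}\Big\},
\]
and a constant step size attains this order.
\end{theorem}
Both curves meet Proposition~\ref{prop:minimax} if and only if $L\asymp n^{1/d}$. For example, against Lipschitz functions with $d\ge4$, the best regret is of order $n^{1-1/(d+1)}$ at any fixed depth, and of the minimax order $n^{1-1/d}$ at depth $n^{1/d}$.

\subsection{Convergence Rates for General Input Distributions}
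\begin{theorem}[Depth Separation in the Intrinsic Dimension]\label{thm:general}
Let $1<m\le d$ and $0<\beta<\frac{m-1}2$. Let the samples be i.i.d., with inputs from a distribution $\rho$ on $\Sd$ and regression function $f^*$.
\begin{itemize}
\item[(i)] Suppose that for each $r\le1$ the support of $\rho$ is covered by $Ar^{-m}$ balls of radius $r$, that $f^*\in\cC_\beta$, and that $\E(y-f^*(\x))^2\le1$. A single pass with $L\asymp n^{\frac1{2\beta+m}}$, step size $L^{-2\beta}/2$ and output $\hat f=\frac1n\sum_{t<n}f_t$ satisfies
\[
\E\|\hat f-f^*\|_{L^2(\rho)}^2\lesssim n^{-\frac{2\beta}{2\beta+m}}.
\]
\item[(ii)] Suppose that $A^{-1}r^m\le\rho(B(\x,r))\le Ar^m$ for $\x$ in the support and $r\le1$, and that the noise is centered and independent of the inputs. For all $L$ and $E$, every method in $\cA(n,E)$ satisfies
\[
\sup_{f^*\in\cC_\beta}\E\|\hat f-f^*\|_{L^2(\rho)}^2\gtrsim(nEL)^{-\frac{2\beta}{m+1}}.
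\]
\end{itemize}
\end{theorem}
Part (i) with $m=d$ applies to every input distribution. By part (ii), the rate in (i) requires $LE\gtrsim n^{\frac{1-2\beta}{2\beta+m}}$ on every $m$-regular distribution, including fractal ones.

\section{Discussion}
\subsection{Why Depth Helps SGD}
The trace of the kernel is $1$, and by Proposition~\ref{prop:spec} the frequencies in $[k,2k]$ receive a share of order $\min\{k/L,L/k\}$. This band contains about $k^d$ harmonics, so SGD needs about $k^d\max\{L/k,k/L\}$ steps to learn it. At fixed depth the share is $1/k$, which accounts for the extra dimension in the exponent. Depth $L$ moves a constant share to frequency $L$, much as a bandwidth $1/L$ would for the Laplace kernel.

\subsection{Comparison of Depth and Epochs}
\textbf{Depth replaces access to old data.} At equal width, one pass through $L$ layers costs about as much as $L$ passes through a shallow network. The gain is that no sample has to be read twice.

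\textbf{Epochs do not repair excessive depth.} The last term of Theorem~\ref{thm:main} does not involve $E$. Beyond depth $n^{1/d}$, the training labels can be fitted by narrow bumps of small norm, and SGD does not move much farther from the origin than this norm.

\textbf{Scope.} The results concern the infinite-width kernel with zero initial function, in fixed dimension $d\ge3$. A finite network needs width much larger than depth to follow this kernel \citep{hn}, and we do not quantify that width. When several epochs are needed, our upper bound samples with replacement. The lower bounds concern the recursion \eqref{eq:sgd}; they do not cover momentum, preconditioning, mini-batches or data-dependent step sizes.

\appendix
\section{Basic Properties of the Deep ReLU Kernel}\label{app:kernel}
\subsection{Proof of Proposition~\ref{prop:spec}}
We first estimate $\Theta_L'$, then the Taylor coefficients, and then the eigenvalues.
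\begin{lemma}[Derivative]\label{lem:der}
For every $L\ge2$ and $\theta\in(0,\pi/2]$, we have $\Theta_L'(\cos\theta)\asymp\min\{\theta^{-3},L^2\theta^{-1}\}$.
\end{lemma}
\begin{proof}
Let $t=\cos\theta$, $u=1/\theta$, $\theta_\ell=\arccos t_\ell$ and $g(\theta)=\arccos\kappa_1(\cos\theta)$. From $\kappa_1(\cos\theta)=\cos\theta+(\sin\theta-\theta\cos\theta)/\pi$ we get $0<g(\theta)<\theta$ and
\[
g(\theta)/\theta=1-\theta/(3\pi)+O(\theta^2).
\]
Hence $1/g(\theta)-1/\theta$ extends to a positive continuous function on $[0,\pi/2]$, and $1/\theta_\ell\asymp u+\ell$. Also $\log\kappa_0(\cos\theta)=3\log(g(\theta)/\theta)+O(\theta^2)$. Since $\sum_\ell\theta_\ell^2\lesssim1$, this gives
\[
p_\ell:=\frac{dt_\ell}{dt}=\prod_{j<\ell}\kappa_0(t_j)\asymp\Big(\frac{\theta_\ell}\theta\Big)^3\asymp\Big(\frac u{u+\ell}\Big)^3 .
\]
Differentiating \eqref{eq:ntk} yields
\[
\Theta_L'(t)=p_L\Big[L+\sum_{1\le\ell\le j<L}\frac{t_\ell\,p_j}{\pi\,p_\ell\,\kappa_0(t_j)\sin\theta_j}\Big].
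\]
Each summand is nonnegative and $\lesssim u+L$. If $L\ge3$, there are $\gtrsim L^2$ pairs with $\ell\ge L/2$. For them $t_\ell\ge1/\pi$ and $p_j\asymp p_\ell$, so the summand is $\gtrsim u+L$. If $L=2$, the bracket is $\asymp1+\cot\theta\asymp u$. In both cases the bracket is $\asymp L^2(u+L)$, and so $\Theta_L'(t)\asymp u^3L^2/(u+L)^2$.
\end{proof}
The functions $\kappa_0=\frac12+\frac1\pi\arcsin$ and $\kappa_1$ have nonnegative Taylor coefficients. Thus $\Theta_L(t)=\sum_ja_jt^j$ on $[-1,1]$ with $a_j\ge0$. Put $w(J)=\min\{J^{1/2},L^2J^{-1/2}\}$.
\begin{lemma}[Taylor Coefficients]\label{lem:coef}
For $J\ge1$, we have $\sum_{J\le j\le2J}a_j\lesssim w(J)$. For a constant $C$, the sums of $a_j$ over the even and over the odd $j\in[J,CJ]$ are both $\gtrsim w(J)$.
\end{lemma}
\begin{proof}
Let $F(x)=xw(x)$. Lemma~\ref{lem:der} gives $\Theta_L'(e^{-1/x})\asymp F(x)$ for $x\ge1$. Taking $x=J$ proves the upper bound.

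By \eqref{eq:ntk}, $\Theta_L(t)=tp_L+\Theta_{L-1}(\kappa_1(t))$. Write $H(t)=\Theta_{L-1}'(\kappa_1(t))=\sum_ih_it^i$, where $h_i\ge0$. Then $\Theta_L'-\kappa_0H$ has nonnegative coefficients. The first two coefficients of $\kappa_0$ are at least $1/\pi$, so
\begin{equation}\label{eq:parity}
ja_j\ge(h_{j-1}+h_{j-2})/\pi\qquad(j\ge2).
\end{equation}
Since $g(\theta)\asymp\theta$, Lemma~\ref{lem:der} also gives $H(e^{-1/x})\asymp F(x)$. For $B\ge1$ and $x=BJ$,
\begin{align*}
\sum_{i<J}h_ie^{-i/x}&\le eH(e^{-1/J})\lesssim B^{-1/2}F(x),\\
\sum_{i>Bx}h_ie^{-i/x}&\le e^{-B/2}H(e^{-1/(2x)})\lesssim e^{-B/2}F(x).
\end{align*}
For a large constant $B$ it follows that $\sum_{J\le i\le B^2J}h_i\gtrsim F(J)$. Each $h_i$ appears in \eqref{eq:parity} for one even and one odd $j$, which proves the lower bounds.
\end{proof}
\begin{proof}[Proof of Proposition~\ref{prop:spec}]
By the Funk--Hecke and Rodrigues formulas \citep[see][]{am}, the degree-$k$ eigenvalue of $(\x^\top\x')^j$ is zero unless $j-k$ is even and nonnegative. In that case it equals
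\[
2^{-j}\binom j{(j+k)/2}\cdot\frac{\Gamma(\frac{d+1}2)\,\Gamma(\frac{j+k}2+1)}{\Gamma(\frac{j+k+d+1}2)}.
\]
For $j\ge1$ the fraction is $\asymp j^{-(d-1)/2}$. The binomial probability is $\lesssim j^{-1/2}e^{-ck^2/j}$, and it is $\gtrsim j^{-1/2}$ when $j\ge k^2$. For $k\ge1$, Lemma~\ref{lem:coef} therefore gives
\[
w(k^2)k^{-d}\lesssim L\mu_k\lesssim\sum_{J=1,2,4,\dots}w(J)J^{-d/2}e^{-ck^2/J}\lesssim w(k^2)k^{-d}.
\]
The last step uses $w(J)\le w(k^2)\max\{J/k^2,k^2/J\}^{1/2}$ and $d>1$. Since $w(k^2)k^{-d}=L\nu(k)$, this is the claim for $k\ge1$. Finally $1\ge\mu_0\ge\Theta_L(0)/L\gtrsim1$, because each term of \eqref{eq:ntk} with $\ell\ge L/2$ equals $t_\ell p_L/p_\ell\gtrsim1$ at $t=0$.
\end{proof}

\subsection{Approximation in the RKHS}
\begin{lemma}[Functions at a Single Scale]\label{lem:single}
Let $k\ge1$, and let $v$ be smooth with $\|v\|\le B$ and $\|\Delta^dv\|\le Bk^{2d}$. Then $\|v\|_\cH^2\lesssim B^2/\nu(k)$.
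\end{lemma}
\begin{proof}
Proposition~\ref{prop:spec} and \eqref{eq:scale} give $1/\mu_j\lesssim(1+(j/k)^{4d})/\nu(k)$ for all $j\ge0$. The eigenvalue of $-\Delta$ in degree $j$ is at least $j^2$.
\end{proof}
\begin{lemma}[Approximation]\label{lem:approx}
Let $k\ge1$.
\begin{itemize}
\item[(a)] If $f\in\cF_\beta$ and $\beta\le\frac{d-1}2$, there is $u$ with $\|u-f\|\le k^{-\beta}$ and $\|u\|_\cH^2\lesssim k^{-2\beta}/\nu(k)$.
\item[(b)] Let $X\subseteq\Sd$ be covered by $Ar^{-m}$ balls of radius $r$ for each $r\le1$. If $f\in\cC_\beta$ and $\beta<\frac{m-1}2$, there is $u$ with $\sup_X|u-f|\lesssim k^{-\beta}$ and $\|u\|_\cH^2\lesssim k^{m-d-2\beta}/\nu(k)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Take $u=\sum_{j\le k}P_jf$. For $1\le j\le k$, \eqref{eq:scale} gives $j^{-2\beta}/\nu(j)\le k^{-2\beta}/\nu(k)$. For $j=0$ use $1\le k^{-2\beta}/\nu(k)$.

(b) We localize near $X$, as \citet{hs} do for Gaussian kernels, and we do so at every scale. Fix a smooth compactly supported mollifier whose moments of orders $1,\dots,\lceil\beta\rceil$ vanish. Let $g_i$ be the mollification of $f$ at scale $2^{-i}$, and put $v_0=g_0$ and $v_i=g_i-g_{i-1}$. Taylor's theorem gives $|g_i-f|\lesssim2^{-i\beta}$ and $|\partial^av_i|\lesssim2^{i(|a|-\beta)}$ for $|a|\le2d$.

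Mollifying the indicator of a neighborhood of $X$ gives a cutoff $\chi_i$ that equals $1$ on $X$, vanishes at distance more than $C2^{-i}$ from $X$, and satisfies $|\partial^a\chi_i|\lesssim2^{i|a|}$. Its support meets $\Sd$ in measure $\lesssim2^{i(m-d)}$. For $2^i\le k$, Lemma~\ref{lem:single} and \eqref{eq:scale} give
\[
\|\chi_iv_i\|_\cH^2\lesssim\frac{2^{i(m-d-2\beta)}}{\nu(2^i)}\le\Big(\frac{2^i}k\Big)^{m-1-2\beta}\frac{k^{m-d-2\beta}}{\nu(k)}.
\]
Take $u=\sum_{2^i\le k}\chi_iv_i$. It equals $g_{\lfloor\log_2k\rfloor}$ on $X$, and the bounds on the norms sum geometrically.
\end{proof}

\section{General Bounds for SGD}
\subsection{A Pathwise Bound}
The next lemma is the standard argument of \citet{clw}.
\begin{lemma}[Pathwise Bound]\label{lem:path}
Let $u\in\cH$ and $\delta_t=y_{i_t}-u(\x_{i_t})$.
\begin{itemize}
\item[(a)] If all $\eta_t\in[0,1]$, then $\|f_t-u\|_\cH^2\le\|u\|_\cH^2+\sum_{l\le t}\eta_l\delta_l^2$.
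\item[(b)] If $\eta_t=\eta\in(0,\frac12]$, then $\sum_tr_t^2\le(1+2\eta)\sum_t\delta_t^2+2\|u\|_\cH^2/\eta$.
\item[(c)] Suppose in (b) that the run is a single pass over i.i.d.\ data with input law $\rho$ and $\E(y-f^*(\x))^2=\sigma^2$, and that $u$ is fixed. Then $\hat f=\frac1n\sum_{t<n}f_t$ satisfies
\[
\E\|\hat f-f^*\|_{L^2(\rho)}^2\le2\eta\sigma^2+2\|u-f^*\|_{L^2(\rho)}^2+2\|u\|_\cH^2/(\eta n).
\]
\end{itemize}
\end{lemma}
\begin{proof}
Since $K(\x,\x)=1$, expanding the square gives
\[
\|f_t-u\|_\cH^2-\|f_{t-1}-u\|_\cH^2=\eta_t\big[\delta_t^2-(1-\eta_t)r_t^2-(r_t-\delta_t)^2\big].
\]
Summing proves (a) and (b). For (c), take expectations in (b), use $\E r_t^2=\sigma^2+\E\|f_{t-1}-f^*\|_{L^2(\rho)}^2$ and $\E\delta_t^2=\sigma^2+\|u-f^*\|_{L^2(\rho)}^2$, and apply convexity.
\end{proof}

\subsection{Analysis of a Single Pass with Decaying Step Sizes}
We use the power decay schedule of \citet{li}. Identity \eqref{eq:add} takes the place of their fourth-moment condition.
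\begin{lemma}[Single-Pass Upper Bound]\label{lem:one}
Let Assumptions~\ref{ass:data} and~\ref{ass:source} hold with $\sigma=1$, and let $1\le k\le k_L(n)$. Put $q=\lceil2\beta/d\rceil$, $\tau=1/(2\nu(k))$ and $\eta_t=\frac\tau n\big(\frac{n-t+1}n\big)^q$. A single pass satisfies
\[
\E\|f_n-f^*\|^2\lesssim k^{-2\beta}+k^d/n+n^{-\frac{2\beta}{2\beta+d}}.
\]
\end{lemma}
\begin{proof}
Note that $\eta_t\le\frac12$. Let $e_t=f_t-f^*$, $R_t=\E\|e_t\|^2$ and $\pi_{i,t}(z)=\prod_{i<l\le t}(1-\eta_lz)$. We have $e_t=(I-\eta_tT)e_{t-1}+\eta_t\xi_t$, where $\xi_t$ is $r_tK_{\x_t}$ minus its conditional mean given the past. Orthogonality of martingale differences and \eqref{eq:add} give
\begin{equation}\label{eq:bv}
R_t\le\|\pi_{0,t}(T)f^*\|^2+\sum_{i\le t}(1+R_{i-1})\sum_jN_j\,\eta_i^2\mu_j^2\,\pi_{i,t}(\mu_j)^2 .
\end{equation}
By telescoping, $\sum_{i\le t}\eta_iz\pi_{i,t}(z)\le1$ for $z\in[0,1]$. Together with $\sum_jN_j\mu_j=1$, this yields $R_t\le1+\frac12(1+\max_{i<t}R_i)$. Hence $R_t\le3$ for all $t$.

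\emph{Bias.} We have $\pi_{0,n}(z)^2\le e^{-c\tau z}$. Moreover $\tau\mu_0\gtrsim k^d$, and $\tau\mu_j\gtrsim(k/j)^{d-1}$ for $1\le j\le k$. The first term of \eqref{eq:bv} at $t=n$ is thus at most $\max_j(1+j)^{-2\beta}e^{-c\tau\mu_j}\lesssim k^{-2\beta}$.

\emph{Variance.} With $l=n-i+1$ we have $\sum_{t\ge i}\eta_t\ge\tau(l/n)^{q+1}/(q+1)$. For $z\in[0,1]$, it follows that
\[
\sum_{i\le n}\eta_i^2z^2\pi_{i,n}(z)^2\lesssim\frac{(\tau z)^2}{n^2}\sum_{l=1}^n\Big(\frac ln\Big)^{2q}e^{-c\tau z(l/n)^{q+1}}\lesssim\frac1n\min\big\{(\tau z)^2,(\tau z)^{\frac1{q+1}}\big\}.
\]
For $\tau z\ge1$, the last step compares the sum with an integral at the scale $l=n(\tau z)^{-1/(q+1)}\ge1$. By \eqref{eq:scale}, the second term of \eqref{eq:bv} is at most a constant times
\[
\frac1n\Big[n^{\frac1{q+1}}+\sum_{1\le j\le k}j^{d-1}(k/j)^{\frac{d+1}{q+1}}+\sum_{j>k}j^{d-1}(k/j)^{2(d-1)}\Big]\lesssim\frac{n^{\frac d{2\beta+d}}+k^d}n ,
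\]
because $\frac{d+1}{q+1}<d<2(d-1)$.
\end{proof}

\subsection{Analysis of Several Epochs with Averaged Iterates}
Following \citet{lr} and \citet{pv}, we split SGD into gradient descent on the sample and a martingale.
\begin{lemma}[Multi-Epoch Upper Bound]\label{lem:multi}
Let Assumptions~\ref{ass:data} and~\ref{ass:source} hold with $\sigma=1$ and $\beta<\frac12$. Suppose that $L\le k\le n^{\frac1{2\beta+d}}$ and $\lambda:=\nu(k)\ge1/M$, where $M=nE$. Draw the indices uniformly with replacement and use the step size $\eta=1/(2M\lambda)$. Then $\hat f=\frac1M\sum_{t<M}f_t$ satisfies $\E\|\hat f-f^*\|^2\lesssim k^{-2\beta}$.
\end{lemma}
\begin{proof}
On $\cH$ define $\Sig=\E[K_\x\otimes K_\x]$, $\hat\Sig=\frac1n\sum_iK_{\x_i}\otimes K_{\x_i}$ and $W=(\Sig+\lambda)^{-1/2}$. By \eqref{eq:add} and $k\ge L$, for every $\x$,
\[
\|WK_\x\|_\cH^2=D:=\sum_j\frac{N_j\mu_j}{\mu_j+\lambda}\lesssim k^d+\sum_{j>k}j^{d-1}(k/j)^{d+1}\lesssim k^d .
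\]
We use the operator Bernstein inequality (\citealp[Theorem~7.7.1]{tropp}; \citealp{minsker}). If $X_i$ are independent, centered, self-adjoint Hilbert--Schmidt operators with $\|X_i\|_{\rm op}\le U$ and $\sum_i\E X_i^2\preceq V$, then for $a\ge\|V\|_{\rm op}^{1/2}+U/3$,
\[
\mathbb P\Big(\Big\|\sum_iX_i\Big\|_{\rm op}\ge a\Big)\le C\frac{\operatorname{tr}V}{\|V\|_{\rm op}}\exp\Big(-\frac{a^2/2}{\|V\|_{\rm op}+Ua/3}\Big).
\]
Take $X_i=\frac1nW(\Sig-K_{\x_i}\otimes K_{\x_i})W$, $U=D/n$, $V=\frac DnW\Sig W$ and $a=\frac12$. The operator $W\Sig W$ has trace $D$ and norm $\asymp1$. Thus the event $\Omega=\{\Sig+\lambda\preceq2(\hat\Sig+\lambda)\}$ satisfies $\mathbb P(\Omega^c)\lesssim De^{-cn/D}\lesssim n^{-3}$. On $\Omega$, for all $v\in\cH$,
\begin{equation}\label{eq:filter}
\|h(\hat\Sig)v\|\le2a\|Wv\|_\cH\qquad\text{whenever }|h(z)|\le a/(z+\lambda)\text{ on }[0,1].
\end{equation}

Let $\hat b=\frac1n\sum_iy_iK_{\x_i}$, and let $\xi_t$ be $r_tK_{\x_{i_t}}$ minus its conditional mean given the data and the earlier indices. Then $f_t=(I-\eta\hat\Sig)f_{t-1}+\eta(\hat b+\xi_t)$. Put $h_t(z)=\eta\sum_{l=0}^{M-1-t}(1-\eta z)^l$ and $\bar h=\frac1M\sum_{t=1}^{M-1}h_t$. These functions satisfy
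\[
0\le h_t(z)\le\frac2{z+\lambda},\qquad 0\le1-z\bar h(z)=\frac1M\sum_{t=0}^{M-1}(1-\eta z)^t\le\frac{3\lambda}{z+\lambda}.
\]
With $u$ from Lemma~\ref{lem:approx}(a), unrolling the recursion gives
\[
\hat f-u=-\big(I-\hat\Sig\bar h(\hat\Sig)\big)u+\bar h(\hat\Sig)(\hat b-\hat\Sig u)+\frac1M\sum_{t=1}^{M-1}h_t(\hat\Sig)\xi_t .
\]
We bound the squared norms of the three terms on $\Omega$ by \eqref{eq:filter}. The first is $\lesssim\lambda\|u\|_\cH^2\lesssim k^{-2\beta}$. In the second, $\hat b-\hat\Sig u$ is an average of i.i.d.\ vectors with mean $T(f^*-u)$, so
\[
\E\|W(\hat b-\hat\Sig u)\|_\cH^2\le\|f^*-u\|^2+\tfrac Dn\big(1+\|f^*-u\|^2\big)\lesssim k^{-2\beta}+k^d/n .
\]
The third is a martingale given the data. It contributes $\lesssim DM^{-2}\sum_t\E r_t^2\lesssim D/M$, by Lemma~\ref{lem:path}(b) with comparator $0$.

On $\Omega^c$ we use $\|\hat f\|^2\le\|\hat f\|_\cH^2\le\eta\sum_ty_{i_t}^2$, from Lemma~\ref{lem:path}(a). The event $\Omega$ is invariant under a common rotation of the inputs, so it is independent of each single pair $(\x_i,y_i)$. Hence $\Omega^c$ contributes $\lesssim\mathbb P(\Omega^c)/\lambda\lesssim1/n$, as $1/\lambda\le k^{d+1}\le n^2$. Since $k^d/n\le k^{-2\beta}$, the lemma follows.
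\end{proof}

\section{Proof of the Upper Bounds}
\textbf{Theorem~\ref{thm:main}.} Let $k=\min\{n^{\frac1{2\beta+d}},(nEL)^{\frac1{d+1}},(n/L)^{\frac1{d-1}}\}$. The claimed order is $\min\{1,k^{-2\beta}\}$. If $k<1$, take all step sizes zero. If $1\le k\le(nL)^{\frac1{d+1}}$, then $k\le k_L(n)$, and we apply Lemma~\ref{lem:one} with zero steps after the first pass. These two cases cover $E=1$.

Otherwise $(nL)^{\frac1{d+1}}<k\le n^{\frac1{2\beta+d}}$, so $L<n^{\frac{1-2\beta}{2\beta+d}}$. This forces $\beta<\frac12$ and $L^d\le n$, and therefore $k>(nL)^{\frac1{d+1}}\ge L$. Now $\nu(k)=Lk^{-d-1}\ge1/(nE)$, and Lemma~\ref{lem:multi} applies.

\medskip\noindent\textbf{Theorems~\ref{thm:noiseless} and~\ref{thm:regret}.} Let $k=k_L(n)$, so that $\nu(k)=1/n$. If $k<1$, zero steps suffice. Otherwise Lemma~\ref{lem:path}(c) with $\eta=\frac12$ and Lemma~\ref{lem:approx}(a) give a noiseless risk $\lesssim k^{-2\beta}$. For the regret, fix $f\in\cC_\beta$ and take $u$ from Lemma~\ref{lem:approx}(b) with $X=\Sd$ and $m=d$. Lemma~\ref{lem:path}(b) gives
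\[
\sum_tr_t^2-\sum_t(y_t-f(\x_t))^2\lesssim nk^{-\beta}+\eta n+nk^{-2\beta}/\eta ,
\]
which is $\lesssim nk^{-\beta}$ for $\eta=k^{-\beta}/2$.

\medskip\noindent\textbf{Theorem~\ref{thm:general}(i).} Lemma~\ref{lem:approx}(b) with $k=L$ gives $\|u\|_\cH^2\lesssim L^{m-2\beta}$. By Lemma~\ref{lem:path}(c), the risk is $\lesssim L^{-2\beta}+L^m/n\asymp n^{-\frac{2\beta}{2\beta+m}}$. \qed

\section{Lower Bounds for SGD}
Fix a smooth $\phi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$, and let $b_{\z,r}(\x)=\phi(|\x-\z|/r)$.

\subsection{Any Number of Epochs}
Given the inputs and indices, a method in $\cA(n,E)$ is linear in the labels. By Jensen's inequality its risk is at least that of its run on the noiseless labels $f^*(\x_i)$. In this subsection $\hat f$ is the output of that run. For any input law $\rho$, Lemma~\ref{lem:path}(a) with $u=0$ gives
\begin{equation}\label{eq:budget}
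\E\|\hat f\|_\cH^2\le B\|f^*\|_{L^2(\rho)}^2
\end{equation}
with $B=nE$. Define $Q(f)=\|\int f(\x)K_\x\,d\rho(\x)\|_\cH^2$.
\begin{lemma}[Bounded Norm Forces Bias]\label{lem:budget}
If \eqref{eq:budget} holds and $Q(f^*)\le\|f^*\|_{L^2(\rho)}^2/(4B)$, then the risk is at least $\|f^*\|_{L^2(\rho)}^2/4$. If $\rho$ is uniform and \eqref{eq:budget} holds on $\cF_\beta$, then the worst-case risk is $\gtrsim\min\{1,k_L(B)^{-2\beta}\}$.
\end{lemma}
\begin{proof}
The reproducing property gives $\langle\hat f,f^*\rangle_{L^2(\rho)}\le Q(f^*)^{1/2}\|\hat f\|_\cH$. Thus $\E\langle f^*-\hat f,f^*\rangle_{L^2(\rho)}\ge\|f^*\|_{L^2(\rho)}^2/2$, and Cauchy--Schwarz proves the first claim. For the second, let $f^*$ be a harmonic of degree $j=\lceil Ck_L(B)\rceil$ and norm $(1+j)^{-\beta}$. Then $Q(f^*)=\mu_j\|f^*\|^2$, and $\mu_j\le1/(4B)$ for large $C$ by \eqref{eq:scale}.
\end{proof}
\begin{lemma}[Large Depth]\label{lem:bump}
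If $\rho$ is uniform and $L^d\ge n$, then \eqref{eq:budget} holds with $B=Cn$ for every $E$.
\end{lemma}
\begin{proof}
We interpolate by disjoint bumps, as in \citet{rz}. Let $g_i$ be the least integer $g\ge0$ such that no other input is within distance $2^{1-g}/L$ of $\x_i$. Put
\[
u_g=\sum_{i:g_i=g}f^*(\x_i)\,b_{\x_i,2^{-g}/L},\qquad u=\sum_gu_g .
\]
All the bumps have disjoint supports, so $u$ interpolates the labels. Lemma~\ref{lem:path}(a) then gives $\|\hat f\|_\cH\le2\|u\|_\cH$. Lemma~\ref{lem:single} with $k=2^gL$ gives $\|u_g\|_\cH^2\lesssim2^g\sum_{i:g_i=g}f^*(\x_i)^2$. Since $n\le L^d$, a union bound gives $\mathbb P(g_i=g\mid\x_i)\lesssim2^{-gd}$. Hence $\E\|u_g\|_\cH^2\lesssim2^{-g(d-1)}n\|f^*\|^2$, and Minkowski's inequality completes the proof.
\end{proof}
\begin{proof}[Lower bounds in Theorems~\ref{thm:main} and~\ref{thm:noiseless}]
Lemma~\ref{lem:budget} with $B=nE$ gives Theorem~\ref{thm:noiseless} and the term $(nEL)^{-\frac{2\beta}{d+1}}$ in Theorem~\ref{thm:main}. Proposition~\ref{prop:minimax} gives the term $n^{-\frac{2\beta}{2\beta+d}}$. If $L^d<n$, the remaining term is at most $n^{-2\beta/d}$ and can be dropped. If $L^d\ge n$, Lemmas~\ref{lem:budget} and~\ref{lem:bump} give the bound $c\min\{1,(L/n)^{\frac{2\beta}{d-1}}\}$.
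\end{proof}
\begin{proof}[Proof of Theorem~\ref{thm:general}(ii)]
Let $r\le\frac13$. A maximal $3r$-separated subset $\{\z_j\}$ of the support has $\asymp r^{-m}$ points. For a small constant $\varepsilon$, put $\psi_j=b_{\z_j,r}-c_jb_{\z_j,\varepsilon r}$, where $c_j\lesssim1$ is chosen so that $\int\psi_j\,d\rho=0$. The function $\psi_j$ equals $1$ on $B(\z_j,r/2)\setminus B(\z_j,\varepsilon r)$, a set of mass $\gtrsim r^m$. Hence, for all signs, $f^*=cr^\beta\sum_j\pm\psi_j$ lies in $\cC_\beta$ and has $\|f^*\|_{L^2(\rho)}^2\asymp r^{2\beta}$.

Integrating Lemma~\ref{lem:der} gives $0\le1-K(\x,\x')\lesssim L|\x-\x'|$ for $|\x-\x'|\le1$. Since $\psi_j$ has mean zero, $Q(\psi_j)\lesssim Lr\cdot r^{2m}$. Averaging over the signs shows that some choice has $Q(f^*)\lesssim Lr^{m+1}\|f^*\|_{L^2(\rho)}^2$. Apply Lemma~\ref{lem:budget} with $B=nE$ and $r=c(nEL)^{-1/(m+1)}$.
\end{proof}

\subsection{Arbitrary Step Sizes}
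On the sphere the second moments of SGD obey a closed recursion, as they do for translation-invariant kernels \citep{vky}. We use it to show that large steps amplify one another's noise faster than the steps in between can remove it.
\begin{lemma}[Total Step Size]\label{lem:large}
There is a constant $C_0\ge1$ with the following property. Let Assumption~\ref{ass:data} hold with $f^*=0$ and $\sigma=1$, and let $L^d\le n$. If $\tau:=\sum_t|\eta_t|\ge C_0n$, then a single pass has $\E\|f_n\|^2\ge1$.
\end{lemma}
\begin{proof}
\emph{Step 1: a feedback inequality.} Let $V_t=\E\|f_t\|^2$ and $v_{t,j}=\E\|P_jf_t\|^2$. For $j\ge1$ we have $N_j\ge2$ and $v_{t-1,j}\le V_{t-1}$, so \eqref{eq:add} gives
\begin{align*}
v_{t,j}&=(1-2\eta_t\mu_j)v_{t-1,j}+\eta_t^2N_j\mu_j^2(1+V_{t-1})\\
&\ge(1-\eta_t\mu_j)^2v_{t-1,j}+\tfrac12\eta_t^2N_j\mu_j^2(1+V_{t-1}).
\end{align*}
A product of factors $1-\eta_l\mu_j$ is at least $\frac12$ when $\mu_j\sum_l|\eta_l|\le\frac12$. Unrolling and summing over $j$ yields
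\begin{equation}\label{eq:feedback}
V_t\ge\sum_{i\le t}\eta_i^2(1+V_{i-1})\,\Psi\Big(\sum_{i<l\le t}|\eta_l|\Big),\qquad\Psi(D):=\frac18\sum_{j\ge1:\ \mu_jD\le1/2}N_j\mu_j^2 .
\end{equation}
The function $\Psi$ is nonincreasing. For $D\ge L^d$, the degrees in $[Ck_L(D),2Ck_L(D)]$ give $\Psi(D)\gtrsim(DL)^{\frac d{d+1}}/D^2$. Consequently
\begin{equation}\label{eq:psi}
\Psi(D)\gtrsim(\Lambda L)^{\frac d{d+1}}/(D+\Lambda)^2\qquad\text{for all }D\ge0\text{ and }\Lambda\ge L^d .
\end{equation}

\emph{Step 2: groups of comparable steps.} Let $a=\tau/n$. The steps with $|\eta_t|\le a/2$ contribute at most $\tau/2$ to $\tau$. Since $\sum_{p\ge1}1/(4p^2)<\frac12$, there is an integer $p\ge1$ such that, with $h=2^{p-1}a$, the set $S=\{t:h/2<|\eta_t|\le h\}$ satisfies $|S|h\ge\tau/(4p^2)$. Put
\[
\Lambda=\max\{h,L^d\},\qquad g=\min\{|S|,\lfloor\Lambda/h\rfloor\},\qquad G=\lfloor|S|/g\rfloor .
\]
We have $\tau\ge h/2$ and $\tau\ge n\ge L^d$, so $\tau\ge\Lambda/2$. Also $G\ge|S|h/(2\Lambda)$. Therefore
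\begin{equation}\label{eq:groups}
gh\ge\Lambda/(8p^2),\qquad\tau/G\le8p^2\Lambda .
\end{equation}
Split the first $gG$ elements of $S$ into consecutive groups $S_1,\dots,S_G$ of size $g$. Let $D_b$ be the sum of $|\eta_l|$ from the first time in $S_b$ to the last time in $S_{b+1}$, or to time $n$ if $b=G$. Each time is counted at most twice, so $\sum_bD_b\le2\tau$.

\emph{Step 3: chaining the groups.} Let $Z_b=\min_{t\in S_b}(1+V_{t-1})$ and $Z_{G+1}=V_n$. Then $Z_1\ge1$, and \eqref{eq:feedback} gives $Z_{b+1}\ge\frac14gh^2\Psi(D_b)Z_b$. Multiply these inequalities, and use \eqref{eq:psi}, the AM--GM inequality and \eqref{eq:groups}:
\[
V_n^{1/G}\gtrsim\frac{gh^2(\Lambda L)^{\frac d{d+1}}}{(\Lambda+2\tau/G)^2}\gtrsim p^{-6}\,\frac{h(\Lambda L)^{\frac d{d+1}}}\Lambda .
\]
The last fraction equals $h$ if $\Lambda=L^d$, and $(hL)^{\frac d{d+1}}$ if $\Lambda=h$. In both cases it is at least $h^{3/4}$. Hence $V_n^{1/G}\gtrsim p^{-6}2^{3p/4}a^{3/4}\gtrsim a^{3/4}$, so $V_n\ge1$ when $C_0$ is large.
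\end{proof}
\begin{proof}[Proof of Theorem~\ref{thm:any}]
By Lemma~\ref{lem:large} we may assume $\sum_t|\eta_t|\le C_0n$. Take $j=\lceil C(nL)^{\frac1{d+1}}\rceil$ with $C_0n\mu_j\le\frac12$, and let $f^*$ be a harmonic of degree $j$ and norm $(1+j)^{-\beta}$. Then $f^*-\E f_n=\prod_t(1-\eta_t\mu_j)f^*$ has norm at least $\|f^*\|/2$. This gives the second term, and Proposition~\ref{prop:minimax} gives the first.
\end{proof}

\subsection{Adversarial Sequences}
\begin{lemma}[A Bounded Oscillating Function]\label{lem:osc}
For every real $k\ge C$ there is a function $\psi$ with $|\psi|\le1$, $\|\psi\|\gtrsim1$, $ck^{-\beta}\psi\in\cC_\beta$ and $\|T\psi\|\lesssim\nu(k)$.
\end{lemma}
\begin{proof}
Let $z$ be the first coordinate, $v=\cos(kz)$ and $\psi=ck^{-2d}\Delta^dv$. On functions of $z$ we have $\Delta=(1-z^2)\partial_z^2-dz\partial_z$. Hence
\[
\psi/c=(z^2-1)^d\cos(kz)+k^{-1}\big(p(z)\cos(kz)+q(z)\sin(kz)\big),
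\]
where $p,q$ are polynomials with bounded degrees and coefficients. After a fixed cutoff away from the sphere, this gives the first three properties. For the last, $P_0\psi=0$. For $1\le j\le k$ we have $\|P_j\psi\|\lesssim(j/k)^{2d}\|P_jv\|$ and $\mu_j\lesssim\nu(k)(k/j)^{d+1}$. For $j>k$ we have $\mu_j\lesssim\nu(k)$. Thus $\|T\psi\|\lesssim\nu(k)(\|v\|+\|\psi\|)$.
\end{proof}
\begin{proof}[Lower bound in Theorem~\ref{thm:regret}]
Fix $\eta\in\mathbb R^n$ and let $B$ be its worst-case regret. We test it on two sequences.

First repeat one input $\x$, and choose $y_t\in\{\pm1\}$ with $y_tp_t\le0$, where $p_t=f_{t-1}(\x)$. Then $|r_t|=1+|p_t|$ and $|\eta_t|\le|p_t|+|p_{t+1}|$. Comparing with $f=0$ gives
\begin{equation}\label{eq:first}
B\ge\sum_{t\le n}(2|p_t|+p_t^2)\ge\sum_{t<n}\big(|\eta_t|+\eta_t^2/4\big).
\end{equation}

Next take $k=C\max\{1,k_L(n)\}$, with $C$ so large that the function in Lemma~\ref{lem:osc} has $\|T\psi\|\le1/(4n)$. Let the inputs be i.i.d.\ uniform and $y_t=\psi(\x_t)$. Put $v_t=\E\|f_{t-1}\|^2$ and $V=\sum_{t\le n}v_t$. Then
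\[
\E r_t^2=\|\psi\|^2-2\E\langle\psi,f_{t-1}\rangle+v_t\le(1+\sqrt{v_t})^2 .
\]
Since $\langle\psi,f_{t-1}\rangle=\sum_{i<t}\eta_ir_i\,(T\psi)(\x_i)$, Cauchy--Schwarz and \eqref{eq:first} give
\[
\E\langle\psi,f_{t-1}\rangle\le\|T\psi\|\sum_{i<n}|\eta_i|(1+\sqrt{v_i})\le\frac{B+2\sqrt{BV}}{4n}.
\]
The comparator $a\psi$ with $a=ck^{-\beta}\le1$ has expected loss at most $n(1-a)\|\psi\|^2$. Therefore
\[
B\ge na\|\psi\|^2+V-\sqrt{BV}-B/2\ge na\|\psi\|^2-3B/4 ,
\]
and $B\gtrsim nk^{-\beta}$, which is the claimed order.
\end{proof}

\section{Summary of Optimal Regions}
Table~\ref{tab} collects the single-pass rates from Theorems~\ref{thm:main}, \ref{thm:noiseless} and~\ref{thm:regret}. The depth $n^{1/d}$ is optimal in every row.
\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Setting}&\textbf{Fixed depth}&\textbf{Minimax}&\textbf{Optimal depths}\\\hline
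Noisy, $\beta<\frac12$&$n^{-\frac{2\beta}{d+1}}$&$n^{-\frac{2\beta}{2\beta+d}}$&$n^{\frac{1-2\beta}{2\beta+d}}\lesssim L\lesssim n^{\frac{1+2\beta}{2\beta+d}}$\\\hline
Noisy, $\beta\ge\frac12$&$n^{-\frac{2\beta}{2\beta+d}}$&$n^{-\frac{2\beta}{2\beta+d}}$&$L\lesssim n^{\frac{1+2\beta}{2\beta+d}}$\\\hline
Noiseless, $\beta\le\frac{d-1}2$&$n^{-\frac{2\beta}{d+1}}$&$n^{-\frac{2\beta}d}$&$L\asymp n^{1/d}$\\\hline
Regret per round, $\beta<\frac{d-1}2$&$n^{-\frac\beta{d+1}}$&$n^{-\frac\beta d}$&$L\asymp n^{1/d}$\\\hline
\end{tabular}
\caption{Rates of single-pass SGD and the depths at which it is minimax optimal.}\label{tab}
\end{table}
\end{document}
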